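\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\tv}[2]{\operatorname{d}_{\mathsf{TV}}\left(#1,#2\right)}

\title{PAC Learning to Sample by Repeated ERM:\\
A Short Proof with Fewer Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in the theory of language generation is to turn uniformly
random members of an unknown language $L\subseteq\cube$ into a sampler
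that is close in total variation to the uniform distribution on $L$.
Kalavasis, Li, and Zampetakis \cite{KLZ26} proved that this takes
polynomial time when $L$ comes from a class $C$ with four efficient
primitives: empirical risk minimization (ERM), sampling from
intersections of concepts, counting for such intersections, and
statistical query (SQ) learning. Their proof constructs a densifier and
then invokes a general reduction of De, Diakonikolas, and Servedio.

We give a self-contained proof of about one page. It shows that $n$
rounds of sampling, running ERM, and intersecting already recover $L$ up
to small relative error. The analysis consists of two union bounds and a
linear recurrence. It uses neither the counting oracle nor the SQ
learner, so the theorem holds without these two hypotheses. We also
cover a weaker ERM oracle that accepts only correctly labeled data. In
that case one more lemma implements the same loop with the help of the
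SQ learner, and counting is still unnecessary.
\end{abstract}

\section{Introduction}

A language model sees only valid text during training. Afterwards it is
expected to produce text that is valid and about as varied as the
language itself. Kleinberg and Mullainathan \cite{KM24} studied when
valid generation is possible in the limit. Questions about samples and
running time call for a statistical formulation, in the tradition of
Kearns et al.\ \cite{KMR94}. De, Diakonikolas, and Servedio \cite{DDS15}
gave one in which a language is the set of satisfying assignments of a
Boolean function.

The difficulty in their model is that the language may occupy an
exponentially small part of the domain, while error is measured relative
to its size. The general reductions of \cite{DDS15} and of Kalavasis,
Li, and Zampetakis \cite{KLZ26} deal with this in two phases. The first
phase, called a \emph{densifier}, finds a set that nearly contains the
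language and is at most polynomially larger. The second removes the
remaining excess by a different method. This suggests a question.
\begin{center}
\emph{Can the first phase simply be continued until the excess is gone?}
\end{center}
We show that with an ERM oracle it can. This gives a short proof of the
main reduction of \cite{KLZ26}.

\section{The PAC Language Generation Model}

We identify a Boolean concept with the set of points that it labels $1$,
so a concept class $C$ is a family of subsets of $\cube$. Algorithms
handle concepts through their descriptions and know an upper bound on
$\log|C|$. For a nonempty set $A$, let $U_A$ be the uniform distribution
on $A$. Samples are lists and may contain repetitions. For a sample $T$,
let $T(A)$ be the fraction of its entries that lie in $A$. Throughout,
$L\in C$ is the unknown nonempty target.

\begin{definition}[PAC Learning to Sample \cite{DDS15,KLZ26}]
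An algorithm \emph{PAC learns to sample} $C$ if the following holds for
every target $L$ and all $\eps,\delta\in(0,1)$. Given $\eps,\delta$ and
i.i.d.\ examples from $U_L$, it outputs a circuit $G$ such that, with
probability at least $1-\delta$, the law of $G$ on uniformly random
input bits is within total variation distance $\eps$ of $U_L$.
\end{definition}

The distance is measured after the circuit has been fixed. We call the
algorithm \emph{efficient} if its sample size, its running time, and the
size of $G$ are all $\poly(n,1/\eps,1/\delta,\log|C|)$.

\section{Main Results}

\paragraph{Result I.}
The main reduction of \cite{KLZ26}, restated below as
Theorem~\ref{thm:klz}, assumes four oracles. Our proof needs two of them.

\begin{inftheorem}[See Theorem~\ref{thm:main}]
An ERM oracle for $C$ and a sampling oracle for intersections of at most
$n$ concepts suffice to efficiently PAC learn to sample $C$, using
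$O\big(\frac n\eps\log\frac{2|C|}\delta\big)$ examples and $n$ calls to
ERM.
\end{inftheorem}
\begin{center}
\textbf{PAC Learning to Sample} $C$\\ $\downarrow$\\
\textbf{ERM} for $C$ ~+~ \textbf{Approximate Sampling} for intersections
of concepts in $C$
\end{center}

\paragraph{Result II.}
Result I uses ERM as it is formally defined in
\cite[Section~6.3.1]{KLZ26}, where it minimizes the number of mistakes
on arbitrary labeled data. The informal discussion in that paper
describes a weaker oracle, which only has to fit data labeled by a
concept of $C$. We prove the reduction under this reading as well.

\begin{inftheorem}[See Theorem~\ref{thm:realizable}]
Suppose that the ERM oracle works only on realizable data. Together with
the sampling oracle and an SQ learner for $C$, it still suffices to
efficiently PAC learn to sample $C$.
\end{inftheorem}

In \cite{KLZ26} the reduction is motivated by a separation between
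online learning and learning to sample. Appendix~\ref{sec:separation}
gives a short proof of that statement too. We do not revisit their
signature-based lower bound or their trade-off for filtered negative
examples.

\subsection{Technical Overview}

\paragraph{Why the densifier stops.}
The algorithm of \cite{KLZ26} maintains a set $H$. It draws points from
$U_H$, declares them negative, runs ERM on them together with the
positive examples, and intersects $H$ with the result. The analysis
there requires every artificial negative to lie outside $L$. This is
likely only while $H$ is much larger than $L$, so the loop has to stop
early. Deciding when to stop uses the counting oracle and a guess for
$|L|$. Removing the remaining excess uses the SQ learner and rejection
sampling. Finally, a tournament chooses among the samplers produced by
the different guesses.

\paragraph{Our Approach.}
We allow the artificial negatives to be wrong. Among the concepts that
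contain all the positive examples, take one, $h$, that contains the
fewest artificial negatives. The target is a competitor, so $h$ is not
much larger than $L$ inside $H$:
\[
|H\cap h|\le |L|+\eta|H|,
\]
where $\eta$ is a sampling error. This holds whatever the density of $L$
in $H$. The error term shrinks along with $H$, and the recurrence has
the fixed point $|L|/(1-\eta)$. After $n$ rounds, $H$ is therefore
barely larger than $L$. It also contains most of $L$, since no positive
example was ever discarded. Hence $U_H$ is close to $U_L$.

\section{Related Work}

\paragraph{Learning from Satisfying Assignments.}
The model and the notion of a densifier are due to \cite{DDS15}, as is
the use of generated points as negative examples. The loop that
alternates ERM with sampling from the running intersection is due to
\cite{KLZ26}, whose proof of Theorem~\ref{thm:klz} is the only earlier
one that we know. Lemma~\ref{lem:breadth} is the standard Occam argument
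\cite{BEHW87}, and it plays the same role in \cite{KLZ26}. Our
contribution is to show that, with the rule above, this loop solves the
whole problem.

\paragraph{PU Learning.}
The rule of covering all the positives and as few unlabeled points as
possible was analyzed by Liu, Lee, Yu, and Li \cite{LLYL02} for learning
from positive and unlabeled (PU) data. Lemma~\ref{lem:contract} is an
elementary bound of that kind. The closest algorithm in this literature
is the Iterative Pessimistic ERM of Lee, Mehrotra, and Zampetakis
\cite{LMZ25}, which applies the rule repeatedly and intersects the
results. It filters a single unlabeled sample and obtains additive error
under a smoothness assumption. We draw a new sample from each
intersection, which is what gives relative error for exponentially
small targets.

Lemma~\ref{lem:label}, needed only for Result II, adapts the simulation
of statistical queries from PU data by Denis \cite{Den98} and by Denis,
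Gilleron, and Letouzey \cite{DGL05}, which is also used in \cite{DDS15}.
Guessing the weight of the target and then testing the candidates comes
from \cite{DGL05}. We run the learner on a mixture of the positive and
unlabeled distributions, so that no lower bound on that weight is
required.

\subsection{AI Statement}
This paper, including its proofs, was produced by an AI model.

\section{Algorithms for PAC Learning to Sample}

\subsection{The Result of \cite{KLZ26}}

\begin{theorem}[{\cite[Section~6.3.3]{KLZ26}}]\label{thm:klz}
Suppose that $C$ has an efficient ERM oracle, efficient approximate
uniform generation and approximate counting oracles for intersections of
at most $n$ concepts, and an efficient SQ learner. Then there is an
efficient algorithm that PAC learns to sample $C$.
\end{theorem}

This statement is contained in Theorem~\ref{thm:main} below. The only
outside result that our proof uses is Hoeffding's inequality
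\cite{Hoe63}: the average of $N$ i.i.d.\ random variables in $[0,1]$
differs from its mean by more than $t$ with probability at most
$2e^{-2Nt^2}$.

\subsection{PAC Learning to Sample with ERM and Sampling Alone}
\label{sec:main}

\subsubsection{Background}

\begin{definition}[ERM Oracle]\label{def:erm}
Given labeled examples $(x_1,y_1),\dots,(x_r,y_r)\in\cube\times\{-1,1\}$,
an \emph{efficient ERM oracle} returns in time $\poly(n,r)$ a concept of
$C$ that minimizes the number of indices $j$ for which it mislabels
$x_j$.
\end{definition}

\begin{definition}[Sampling Oracle for Intersections]\label{def:gen}
Given $\zeta\in(0,1)$ and at most $n$ concepts of $C$ with nonempty
intersection $H$, an \emph{efficient sampling oracle} is a randomized
algorithm that returns in time $\poly(n,1/\zeta)$ a point whose law is
within total variation distance $\zeta$ of $U_H$.
\end{definition}

The generation oracle of \cite{KLZ26} fails with probability at most
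$\zeta/2$ and otherwise matches $U_H$ pointwise up to a factor
$1+\zeta$. It satisfies Definition~\ref{def:gen} once a failure is
replaced by a fixed point of the cube.

\begin{theorem}\label{thm:main}
Given the oracles of Definitions~\ref{def:erm} and~\ref{def:gen},
Algorithm~\ref{alg:main} efficiently PAC learns to sample $C$. It uses
$O\big(\frac n\eps\log\frac{2|C|}\delta\big)$ examples and $n$ calls to
ERM.
\end{theorem}

The parameters are
\[
\eta=\frac\eps6,\qquad
m=\left\lceil\frac n\eta\ln\frac{4|C|}\delta\right\rceil,\qquad
N=\left\lceil\frac2{\eta^2}\ln\frac{8n|C|}\delta\right\rceil,\qquad
\zeta=\frac\delta{4nN}.
\]

\begin{algorithm}[H]
\caption{Algorithm for Theorem~\ref{thm:main}}\label{alg:main}
Draw a sample $S$ of $m$ examples from $U_L$, and set $H_0\gets\cube$\;
\For{$i\gets1$ \KwTo $n$}{
  Draw a sample $T_i$ of $N$ independent points from $U_{H_{i-1}}$,
  directly if $i=1$, and otherwise by the sampling oracle with accuracy
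  $\zeta$\;
  Let $h_i$ be the output of ERM on $N+1$ copies of $S$ labeled $1$ and
  one copy of $T_i$ labeled $-1$\;
  $H_i\gets H_{i-1}\cap h_i$\;
}
\Return{the sampling oracle with input $h_1,\dots,h_n$ and accuracy
$\eta$}\;
\end{algorithm}

\subsubsection{Breadth and Contraction}

The first lemma says that keeping the positive examples keeps most of
the language.

\begin{lemma}[Breadth]\label{lem:breadth}
With probability at least $1-\delta/4$ over $S$, every intersection $H$
of at most $n$ concepts that contain $S$ satisfies
$|H\cap L|\ge(1-\eta)|L|$.
\end{lemma}
\begin{proof}
A fixed concept that misses more than $\eta|L|/n$ points of $L$ contains
$S$ with probability at most $e^{-m\eta/n}\le\delta/(4|C|)$. So with
probability at least $1-\delta/4$, no such concept contains $S$. In that
case any $n$ concepts containing $S$ together miss at most $\eta|L|$
points of $L$.
\end{proof}

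The second lemma gives the recurrence. It assumes nothing about the
relative sizes of $H$ and $L$.

\begin{lemma}[Contraction]\label{lem:contract}
Let $H$ be nonempty and let $T$ consist of $N$ i.i.d.\ points from
$U_H$. With probability at least $1-\delta/(4n)$, every $h\in C$ with
$T(h)\le T(L)$ satisfies $|H\cap h|\le|L|+\eta|H|$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $|T(h)-U_H(h)|\le\eta/2$ for all $h\in C$,
except with probability $2|C|e^{-N\eta^2/2}\le\delta/(4n)$. Since
$L\in C$, the inequality $T(h)\le T(L)$ then implies
$U_H(h)\le U_H(L)+\eta$. Multiply by $|H|$ and use $|H\cap L|\le|L|$.
\end{proof}

\subsubsection{Getting the TV Distance Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the ERM input of round $i$, the target makes $N\cdot T_i(L)\le N$
mistakes. A concept that misses a point of $S$ makes at least $N+1$.
Hence the minimizer satisfies
\begin{equation}\label{eq:step}
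S\subseteq h_i\qquad\text{and}\qquad T_i(h_i)\le T_i(L).
\end{equation}
In particular, every $H_i$ contains $S$ and is nonempty.

Suppose first that the points of each $T_i$ are drawn exactly from
$U_{H_{i-1}}$. Apply Lemma~\ref{lem:breadth} once, and apply
Lemma~\ref{lem:contract} in each round conditionally on the past. By
\eqref{eq:step}, with probability at least $1-\delta/2$,
\[
|H_n\cap L|\ge(1-\eta)|L|
\qquad\text{and}\qquad
|H_i|\le|L|+\eta|H_{i-1}|\quad(1\le i\le n).
\]
We unroll the recurrence from $|H_0|=2^n$. Since $\eta\le1/2$ and
$|L|\ge1$,
\[
|H_n|\le\frac{|L|}{1-\eta}+(2\eta)^n
\le(1+2\eta)|L|+2\eta\le(1+4\eta)|L|.
\]
The total variation distance between two distributions is one minus the
sum of their pointwise minima. Therefore
\[
\tv{U_{H_n}}{U_L}
=1-\frac{|H_n\cap L|}{\max\{|H_n|,|L|\}}
\le1-\frac{1-\eta}{1+4\eta}\le5\eta.
\]
The returned sampler is within $\eta$ of $U_{H_n}$, and so within
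$6\eta=\eps$ of $U_L$.

The actual algorithm makes at most $nN$ draws from the sampling oracle.
Given the past, each can be coupled with an exact draw so that the two
differ with probability at most $\zeta$. This adds at most
$nN\zeta=\delta/4$ to the failure probability, which stays below
$\delta$. Finally, $m$, $N$, $1/\zeta$ and $1/\eta$ are polynomially
bounded, so the algorithm and the returned sampler are efficient.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and with it of
Theorem~\ref{thm:klz}.

\subsection{ERM Oracles for Realizable Data Only}\label{sec:realizable}

A \emph{realizable ERM oracle} has to satisfy Definition~\ref{def:erm}
only when some concept of $C$ makes no mistakes. On other inputs it may
behave arbitrarily. The proof above used ERM only through
\eqref{eq:step}, so it is enough to obtain \eqref{eq:step} in another
way. We do this by using the SQ learner to discard the points of $T_i$
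that lie in $L$.

Let $f(x)=1$ for $x\in L$ and $f(x)=-1$ otherwise. An \emph{efficient SQ
learner} \cite{Kea98} works under an arbitrary distribution $D$. It
submits queries $q:\cube\times\{-1,1\}\to[-1,1]$ and receives
$\E_D[q(x,f(x))]$ up to an additive tolerance $\tau$. Given an accuracy
$\eps'$ and a failure probability $\delta'$, it outputs a set $g$, not
necessarily in $C$, such that $D(g\triangle L)\le\eps'$ with probability
at least $1-\delta'$. Its running time and $1/\tau$ are
$\poly(n,1/\eps',1/\delta')$. As usual, concepts, queries and hypotheses
can be evaluated in polynomial time. We stop any subroutine that exceeds
its time bound.

\begin{theorem}\label{thm:realizable}
Given an efficient realizable ERM oracle, the sampling oracle of
Definition~\ref{def:gen}, and an efficient SQ learner for $C$, there is
an efficient algorithm that PAC learns to sample $C$.
\end{theorem}

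We need only additive accuracy from the SQ learner.

\begin{lemma}[Labeling]\label{lem:label}
Let $H$ be a set with a polynomial-time membership test and
$|H|\ge|L|/2$. Given $\beta\in(0,1)$, an efficient SQ learner for $C$,
and samples from $\mu=U_H$ and $\nu=U_L$, one can find in time
$\poly(n,1/\beta)$ a hypothesis $g$ such that
$\mu(g\triangle L)\le\beta$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Put $D=(\mu+\nu)/2$ and $\rho=|L|/|H|\le2$. For every $x$ we have
$\mu(x)\ind_L(x)=\rho\,\nu(x)\ind_H(x)$. Hence every query $q$ satisfies
\[
2\,\E_D[q(x,f(x))]=\E_\nu[q(x,1)]+\E_\mu[q(x,-1)]
+\rho\,\E_\nu\big[\ind_H(x)\big(q(x,1)-q(x,-1)\big)\big].
\]
Let $\tau$ be the learner's tolerance for accuracy $\beta/16$ and
failure probability $\beta/3$. Run the learner once for each multiple
$\rho'$ of $\tau/2$ in $[0,2]$. Answer its queries by the identity
above, with $\rho'$ in place of $\rho$ and with the three expectations
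estimated from fresh samples. By Hoeffding's inequality, polynomially
many samples make all these estimates accurate to $\tau/4$, except with
probability $\beta/3$. Some run has $|\rho'-\rho|\le\tau/2$, and in that
run each answer then has error at most
\[
\tfrac12\left(\tfrac\tau4+\tfrac\tau4+2\cdot\tfrac\tau4
+2\cdot\tfrac\tau2\right)=\tau.
\]
So with probability at least $1-2\beta/3$, one of the outputs, say
$g_0$, has $D(g_0\triangle L)\le\beta/16$.

To choose among the outputs, use the score $s(g)=\mu(g)+4(1-\nu(g))$.
Write $a=\mu(g\setminus L)$, $b=\mu(L\setminus g)$ and
$c=\nu(L\setminus g)$. Then $s(g)-\mu(L)=a-b+4c$ and
$b\le\rho c\le2c$, so
\[
\mu(g\triangle L)=a+b\;\le\;s(g)-\mu(L)\;\le\;4(a+b+c)
=8D(g\triangle L).
\]
Estimate all the scores to within $\beta/4$ from fresh samples, with
total failure probability at most $\beta/3$. Return the output $g$ with
the smallest estimate. Then $s(g)\le s(g_0)+\beta/2$, and the last
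display gives
$\mu(g\triangle L)\le8D(g_0\triangle L)+\beta/2\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
Replace the ERM step of Algorithm~\ref{alg:main} as follows. Using fresh
samples, apply Lemma~\ref{lem:label} to $H_{i-1}$ with
$\beta=\delta/(4n(N+1))$ to get $g_i$. Let $h_i$ be the output of the
realizable ERM oracle on $S$ labeled $1$ and the points of $T_i$ outside
$g_i$ labeled $-1$.

Again suppose first that all draws are exact. Assume that the event of
Lemma~\ref{lem:breadth} holds and that \eqref{eq:step} held in all
rounds before $i$. Then $|H_{i-1}|\ge(1-\eta)|L|\ge|L|/2$, so
Lemma~\ref{lem:label} applies. Given the past, $T_i$ is independent of
$g_i$. Hence $g_i$ agrees with $L$ on all of $T_i$, except with
probability $\beta+N\beta=\delta/(4n)$. When it does, the oracle's input
is labeled by $L$. Its output then contains $S$ and no point of $T_i$
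outside $L$, which gives \eqref{eq:step} in round $i$.

The modified step thus adds at most $\delta/4$ to the failure
probability $\delta/2$ in the proof of Theorem~\ref{thm:main}, and the
bound on total variation is unchanged. The number of draws from the sets
$H_i$ is at most some $M=\poly(n,1/\eps,1/\delta,\log|C|)$ that does not
depend on $\zeta$. Taking $\zeta=\delta/(4M)$, the coupling with exact
draws costs another $\delta/4$. The total failure probability is at most
$\delta$, and every step takes polynomial time.
\end{proof}

\section{Conclusion}

An additive guarantee becomes a relative one when it is applied
repeatedly under the uniform distribution on the current hypothesis.
This proves the ERM reduction of \cite{KLZ26} without a counting oracle.
The SQ learner is used only when ERM is restricted to realizable data.
We leave open whether it can be removed in that case too.

\appendix
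\section{Computational Separation}\label{sec:separation}

The following theorem is proved in \cite{KLZ26} by analyzing a class of
Blum \cite{Blu94}. A standard padding argument is enough for the
statement. Their example has further properties, such as efficient
distribution-free PAC learnability, which are not part of the theorem
and which we do not claim for ours.

\begin{theorem}[{\cite[Section~6.2]{KLZ26}}]
If one-way functions exist, then there is a class that can be PAC
learned to sample in time $\poly(n,1/\eps,\log(1/\delta))$, but has no
polynomial-time online learner with a polynomial mistake bound.
\end{theorem}
\begin{proof}
One-way functions yield pseudorandom functions \cite{HILL99,GGM86}. That
is, there is a polynomial-time computable family
$F_s:\{-1,1\}^k\to\{-1,1\}$, $s\in\{0,1\}^k$, such that no randomized
polynomial-time oracle algorithm distinguishes $F_s$, for uniform $s$,
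from a uniformly random function with non-negligible advantage. Let
$n=2k$ and let the class consist of the sets
\[
L_s=\big\{(u,x)\in\{-1,1\}^k\times\{-1,1\}^k:
u\ne1^k\text{ or }F_s(x)=1\big\}.
\]

\emph{Learning to sample is easy.} Each $L_s$ omits at most a $2^{-k}$
fraction of the cube. If $\eps\ge2^{-k}$, output the uniform sampler on
the cube. Otherwise $2^n<\eps^{-2}$, and we can afford
$\lceil2^n\ln(2^n/\delta)\rceil$ examples. By a union bound, they
include every point of $L_s$ with probability at least $1-\delta$.
Output a sampler that is $\eps$-close to uniform on the distinct
examples.

\emph{Online learning is hard.} Suppose that, for every target and every
sequence of points, a polynomial-time learner makes at most $M=\poly(n)$
mistakes with probability at least $2/3$. Take $k$ large enough that
$2^k\ge2M+1$. Given an oracle $F$, present $2M+1$ distinct points
$(1^k,x)$ with labels $F(x)$, and accept if the learner makes at most
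$M$ mistakes. A prediction that exceeds the time bound is taken to be
$1$. If $F=F_s$, we accept with probability at least $2/3$. If $F$ is
uniformly random, the number of mistakes has law
$\mathrm{Bin}(2M+1,1/2)$, and we accept with probability $1/2$. This
contradicts pseudorandomness.
\end{proof}

\end{document}
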